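\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{Scan Order in Gibbs Sampling:\\ The Best Deterministic Scan and What It Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs sampler can choose its variables at random or follow an order fixed in advance. The usual fixed order, systematic scan, has good memory locality, but on $n$ variables it can be slower than random scan by a factor of order $n^2$. We determine how much of this loss is unavoidable. We construct an explicit deterministic scan that relaxes in $n^{o(1)}(T+n\sqrt T)$ updates on every model on which random scan relaxes in $T$ updates. We also show that, for every $T\ge n$, every deterministic scan needs $\Omega(T+n\sqrt T)$ updates on some binary model on which random scan needs $O(T)$. The best deterministic scan therefore loses a factor $n^{1/2+o(1)}$ in the worst case. For scans that work on $B$ neighboring variables at a time, the optimal bound is $BT+n\sqrt T$, again up to a factor $n^{o(1)}$.
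\end{abstract}

\section{Introduction}

Gibbs sampling produces approximate samples from a joint distribution using only its one-variable conditionals. It is a standard tool in image analysis \cite{geman}, Bayesian inference \cite{gelfand} and topic modeling \cite{griffiths}. To run it (Algorithm~\ref{alg:gibbs}), one must supply a \emph{scan}, the sequence of variables to be updated.

\begin{algorithm}[htbp]
\caption{Gibbs sampler with a given scan}
\label{alg:gibbs}
\begin{algorithmic}
\REQUIRE Target $\pi$, initial state $x$, scan $i_1,i_2,\ldots\in\{1,\ldots,n\}$
\FOR{$t=1,2,\ldots$}
\STATE Redraw $x_{i_t}$ from its law under $\pi$ given the other $n-1$ variables
\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{Random scan} takes the $i_t$ independent and uniform, and most convergence guarantees are proved for it. \emph{Systematic scan} repeats one permutation. It is popular because its memory accesses are predictable and local \cite{zhang}. He, De Sa, Mitliagkas and R\'e \cite{he} framed the choice in terms of hardware efficiency and statistical efficiency, and asked how far apart the two scans can be statistically.

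It had been conjectured that systematic scan is at most a constant factor slower \cite{diaconis,lpw}. The examples of \cite{roberts,he} refuted this for general models. He et al.\ proved a polynomial comparison, and Gaitonde and Mossel \cite{gm} found the sharp one: in relaxation time, systematic scan loses at most a factor of order $n^2$, and it can lose that much under every permutation.

However, a scan does not have to repeat one permutation in order to be deterministic or local. So the underlying question remains: \emph{how close to random scan can a deterministic, local scan be, on all models at once?} We answer it up to a factor $n^{o(1)}$. Write $T$ for the relaxation time of random scan, and call a scan $B$-local if it works on blocks of $B$ neighboring variables at a time. Our contributions are as follows.

\begin{itemize}
\item In Section~\ref{sec:models}, we construct binary models on which any given $B$-local deterministic scan, periodic or not, needs $\Omega(BT+n\sqrt T)$ updates. We also show that no deterministic scan satisfies the conjecture in total variation: each needs $\Omega(n^2)$ updates on a model on which random scan needs $O(n\log n)$.
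\item In Section~\ref{sec:bounds}, we give an explicit $B$-local scan, depending only on $n$ and $B$, that needs at most $n^{o(1)}(BT+n\sqrt T)$ updates on every model. Its analysis combines recursively nested forward--backward passes with an algebraic family of variable orders.
\item Together, these bounds lower the worst-case cost of a deterministic scan from $n^2$ to the optimal $n^{1/2+o(1)}$. This cost can be achieved with blocks as large as $\sqrt n$. With $B=1$, the loss is only $n^{o(1)}$ on every model with $T\ge n^2$.
\end{itemize}

\section{Related Work}

General comparisons between systematic and random scan appear in \cite{he,chlebicka,gm}, and have been extended to other component-wise chains in \cite{kwon}. The closest work to ours is that of Gaitonde and Mossel \cite{gm}. Their Theorem~1.3 applies to arbitrary update sequences, but it does not give a loss below order $n^2$ for any of them. Sharper results are known for restricted models, such as those satisfying Dobrushin's condition \cite{dyer}, bipartite models \cite{guo}, and bounded-degree models with approximate tensorization \cite{blanca}. Alev and Rao \cite{alev}, following derandomized squaring \cite{rozenman}, reduce the randomness of the scan to $O(1)$ bits per update. Our scan uses no randomness and makes no assumption on the model.

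The same issue arises in coordinate descent. There the cyclic order can lose a factor of order $n^2$ \cite{sun}, and so can a forward pass followed by a backward pass \cite{xiao}. In contrast, we show that forward--backward passes do help when they are nested at all scales.

Several of our tools have precedents. Charging the movement of a vector to the decrease of its norm is the basic step of \cite{gm} and of the detectability lemma \cite{anshu}. Nested symmetric products occur in Suzuki's product formulas \cite{suzuki}. Counting roots of polynomials to obtain well-spread subspaces is familiar from subspace designs \cite{guruswami}. Our lower bounds use path comparison \cite{dsc93} with an extension to a larger state space \cite{smith}, and they build on the two islands model of \cite{he}.

\section{Models in Which Every Deterministic Scan Is Slow}
\label{sec:models}

We first fix terminology. Let $\pi$ be a distribution on a finite product of $n$ sets, other than a point mass, and let $\pi_{\min}$ be its smallest positive probability. The transition matrix $P_i$ that resamples variable $i$ is an orthogonal projection on $L^2_0(\pi)$, the space of functions with mean zero. All norms refer to this space. Random scan has transition matrix $R=\frac1n\sum_iP_i$, and its \emph{relaxation time} is
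\[
\trel(R)=\frac1{1-\|R\|}.
\]
Testing on a function of one variable shows that $\trel(R)\ge n$.

A \emph{deterministic scan} $S$ is any fixed infinite sequence $i_1,i_2,\ldots$ of variables. Its relaxation time is
\[
\trel(S)=\min\bigl\{t:\ \|P_{i_{m+1}}\cdots P_{i_{m+t}}\|\le\tfrac12\text{ for all }m\ge0\bigr\}.
\]
The same definition applied to $R^t$ gives $\trel(R)$ up to a factor of $2$. For either kind of scan, the \emph{mixing time} $\tmix(\cdot,\epsilon)$ is the first time at which the chain is within total variation distance $\epsilon$ of $\pi$ from every initial state in the support. All times count single-variable updates.

To model locality, cut the variables into \emph{blocks} of $B$ consecutive indices, the last possibly shorter. A scan is \emph{$B$-local} if it is a concatenation of \emph{runs}, each consisting of at least $B$ updates inside one block. Such a scan loads at most one block per $B$ updates. Every scan is $1$-local.

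\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge1000$, let $1\le B\le n/10$, and let $S$ be any $B$-local deterministic scan.
\begin{enumerate}
\item[(a)] For every integer $T\ge n$, there is a distribution on $\{0,1\}^n$ with
\[
\trel(R)\le CT\qquad\text{and}\qquad \trel(S)\ge c\,\bigl(BT+n\sqrt T\bigr).
\]
\item[(b)] There is a subset of $\{0,1\}^n$ whose uniform distribution has
\[
\tmix(R,1/4)\le Cn\log n\qquad\text{and}\qquad\tmix(S,1/4)\ge cn^2.
\]
\end{enumerate}
\end{theorem}

The theorem uses the three models in Table~\ref{tab:models}, which share one construction. We describe them here and give the calculations in Appendix~\ref{app:lower}.

\begin{table}[htb]
\caption{Models and Their Convergence Times}
\label{tab:models}
\begin{center}
\begin{tabular}{@{}lllcc@{}}
\toprule
Model & Scan $S$ & Measure & Random scan & $S$\\
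\midrule
Closing Doors ($T\le n^2$) & any deterministic & $\trel$ & $O(T)$ & $\Omega(n\sqrt T)$\\
Short Corridor & any $B$-local & $\trel$ & $O(T)$ & $\Omega(BT)$\\
Uniform Doors & any deterministic & $\tmix$ & $O(n\log n)$ & $\Omega(n^2)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Rooms and Doors}

\paragraph{Variables}
There are $n$ binary variables. We identify a state $x$ with the set of its ones and call $|x|$ its \emph{level}. Put $\ell=\lfloor n/10\rfloor$. The model is specified by an integer $1\le M\le n/25$ and sets of variables $A_1,\ldots,A_M$, each of size $\ell$.

\paragraph{State Space}
Let $k_r=\lceil0.4n\rceil+4r$. For $0\le r\le M$, \emph{room} $r$ consists of levels $k_r$ and $k_r+1$. For $1\le r\le M$, \emph{door} $r$ consists of levels $k_r-2$ and $k_r-1$. The rooms and doors form the \emph{corridor}, whose levels lie in $[0.4n,0.6n]$. A state $x$ in door $r$ is \emph{forbidden} if $|x\cap A_r|$ is odd.

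A \emph{base weight} is a function $\mu\ge0$ on $\{0,1\}^n$ that depends only on the level, is positive in the corridor, and changes by at most a factor of $2$ between consecutive levels of the corridor. The target $\pi$ is zero on forbidden states and proportional to $\mu$ elsewhere. Flipping a variable of $A_r$ changes the parity of $|x\cap A_r|$. Therefore
\begin{equation}
\label{eq:blocked}
\text{an update of a variable in $A_r$ never moves between the two levels of door $r$.}
\end{equation}

\paragraph{Random Scan}
Most variables are outside $A_r$, so a random update has a good chance of passing a door. In fact, all the doors together cost random scan only a constant factor.

\begin{lemma}
\label{lem:doors}
For any base weight and any sets $A_r$, the spectral gap and the log-Sobolev constant of random scan for $\pi$ are at least an absolute constant times those for the distribution proportional to $\mu$.
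\end{lemma}

Two of our models use the \emph{island weight} $\mu(x)=w_{|x|}/\binom n{|x|}$ with a parameter $H\ge M$. Here $w_k=1$ in the corridor, $w_k=H$ on the two levels just below it (the bottom island) and on the two levels just above it (the top island), and $w_k=0$ otherwise.

\begin{lemma}
\label{lem:islands}
For the island weight and any sets $A_r$, the target $\pi$ has $\trel(R)=O(n+MH)$.
\end{lemma}

\subsection{Choosing the Doors}

\paragraph{Closing Doors}
Cut the scan into windows of $\ell$ updates, and let $A_r$ contain every variable used in window $r$. Door $r$ is then shut throughout window $r$. A chain that starts below the doors cannot pass the last one in the first $M\ell$ updates. With the island weight and $H=20M$, random scan diffuses along the corridor in $O(n+M^2)$ updates. Taking $M$ of order $\sqrt T$ gives the term $n\sqrt T$.

\paragraph{Short Corridor}
Use $M=21$ doors, chosen so that every block lies inside some $A_r$, and use the island weight with $H$ of order $T$. No single run can pass all the doors. To change islands, the chain must therefore be in the corridor at the end of a run. This has probability $O(1/T)$ per run, which gives the term $BT$.

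\paragraph{Uniform Doors}
Use closing doors with $M$ of order $n$ and $\mu\equiv1$. Random scan mixes as it does on the full cube, while the deterministic scan is held back for order $n^2$ updates.

\section{Relative Bounds on Relaxation Times via Nested Palindromes}
\label{sec:bounds}

We now show that the two obstructions of Section~\ref{sec:models} are essentially the only ones. A single scan meets the lower bound for all values of $T$ simultaneously.

\begin{theorem}
\label{thm:upper}
For all $n\ge1000$ and $1\le B\le n$, Algorithm~\ref{alg:scan} defines a periodic $B$-local deterministic scan $S_B$, depending only on $n$ and $B$, such that for every target $\pi$,
\[
\trel(S_B)\le\kappa(n)\Bigl(B\,\trel(R)+n\sqrt{\trel(R)}\Bigr),
\qquad
\kappa(n)=\exp\Bigl(O\bigl(\sqrt{\log n\log\log n}\bigr)\Bigr)=n^{o(1)}.
\]
\end{theorem}

\begin{corollary}
\label{cor:price}
For $1\le B\le n/10$, with the infimum over $B$-local deterministic scans and the supremum over targets with $\trel(R)<\infty$,
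\[
\Omega(B+\sqrt n)\ \le\ \inf_S\,\sup_\pi\frac{\trel(S)}{\trel(R)}\ \le\ \kappa(n)\,(B+\sqrt n).
\]
Moreover, for $B\le\sqrt n$, every target $\pi$ and every $\epsilon\in(0,1)$,
\[
\tmix(S_B,\epsilon)\le n^{1/2+o(1)}\;\tmix(R,1/4)\,\log\frac1{\epsilon\pi_{\min}}.
\]
\end{corollary}

For systematic scan, the corresponding bounds of \cite{gm} have the factor $n^2$. In the rest of this section we define the scan and outline the proof. The details are in Appendix~\ref{app:upper}.

\paragraph{Palindromes}
A projection that moves a vector by $\delta$ lowers its squared norm by only $\delta^2$. A sweep can therefore move a vector a long way, in many small steps, while losing almost no norm. This is how systematic scan becomes slow, and our first step is to rule it out.

Call a self-adjoint operator $W$ a \emph{positive contraction} if $0\preceq W\preceq I$. For such an operator, $\|f-Wf\|^2\le\ip f{(I-W)f}$, so movement is always paid for. We arrange for the scan to consist of positive contractions at every scale. Consider a rooted ordered tree with a word, that is, a finite sequence of variables, at each leaf. To a node $v$ with children $c_1,\ldots,c_m$, assign the concatenation of the children's words in the order $c_1,\ldots,c_m,c_m,\ldots,c_1$. The operator of this word is
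\begin{equation}
\label{eq:pal}
W_v=W_{c_1}\cdots W_{c_m}W_{c_m}\cdots W_{c_1}.
\end{equation}

\begin{lemma}
\label{lem:tree}
Suppose that the leaf operators are positive contractions and that each node has at most $b$ children. Then every $W_v$ is a positive contraction. Moreover, for each $f$ there are vectors $f_v$, with $f_{\mathrm{root}}=f$, such that the numbers $\eta_v=\ip{f_v}{(I-W_v)f_v}$ satisfy, at every internal node $v$,
\[
\sum_{c\text{ child of }v}\eta_c\le\eta_v
\qquad\text{and}\qquad
\|f_c-f_v\|^2\le b\,\eta_v\quad\text{for each child $c$}.
\]
\end{lemma}

\paragraph{The Scan}
Let $d=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and $g=\lceil n^{1/d}\rceil$. For each block, fix a tree of height at most $d$, with at most $g$ children per node, whose $B$ leaves list the variables of the block. If the block is short, repeat a variable. The word at the root is the \emph{block word}. Its length is between $B$ and $2^dB$.

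Let $p$ be the smallest prime that is at least $\max\{2d,\lceil n/B\rceil^{1/d}\}$, and put $N=p^d$ and $s=\lfloor p/d\rfloor$. Label the blocks by distinct points of $\F_p^d$, and give each unused point the empty word. Fix disjoint sets $\Theta_1,\ldots,\Theta_d\subseteq\F_p$ of size $s$, and write $\phi(a)=(1,a,\ldots,a^{d-1})\in\F_p^d$. The scan consists of $2d$ nested loops.

\begin{algorithm}[htbp]
\caption{One period of the scan $S_B$. Every loop runs through its range forward and then backward.}
\label{alg:scan}
\begin{algorithmic}
\FOR{$\theta_d\in\Theta_d$, \ldots, \textbf{for} $\theta_1\in\Theta_1$}
\FOR{$a_d\in\F_p$, \ldots, \textbf{for} $a_1\in\F_p$}
\STATE Output the word of the point $a_1\phi(\theta_1)+\cdots+a_d\phi(\theta_d)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

One period is the word at the root of a tree of height $2d$, which we call the \emph{main tree}. Its leaves are the pairs $(\theta,a)$, and each node has at most $p$ children. Let $W_x$ denote the operator of the word of the point $x\in\F_p^d$. Since the $\theta_u$ are distinct, the vectors $\phi(\theta_1),\ldots,\phi(\theta_d)$ form a basis. This gives the following description of the nodes.
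\begin{itemize}
\item A node of height $d$ is a choice of $\theta$. Each point of $\F_p^d$ labels exactly one leaf below it.
\item The nodes of height $j<d$ below $\theta$ correspond to the cosets of $U_j(\theta)=\operatorname{span}\{\phi(\theta_1),\ldots,\phi(\theta_j)\}$.
\item A node of height $d+k$ fixes $\theta_{k+1},\ldots,\theta_d$ and has $K=s^k$ values of $\theta$ below it.
\end{itemize}

\paragraph{Averaging Over Orders}
Suppose that a node of height $d+k$ barely shrinks $f$. By Lemma~\ref{lem:tree}, each leaf below it has a vector near $f$ that its own operator nearly fixes. To use the spectral gap of random scan, we need one vector that all the $W_x$ nearly fix. We take the average of the leaf vectors. The errors cancel in this average because different values of $\theta$ group the points in very different ways.

\begin{lemma}
\label{lem:average}
Fix a node of height $d+k$ and an integer $0\le j<d$. For each $\theta$ below the node, let $G_\theta:\F_p^d\to L^2_0(\pi)$ be constant on the cosets of $U_j(\theta)$. Put $G(x)=\E_\theta G_\theta(x)$ and $\bar G=\E_xG(x)$, where all averages are uniform. Then
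\[
\E_x\|G(x)-\bar G\|^2\le(d/s)^{\min(j,k)}\;\E_{\theta,x}\|G_\theta(x)\|^2.
\]
\end{lemma}

Applying this at each height gives the main estimate. It says that $K$ orders do the work of about $K^2$ randomly chosen block words.

\begin{lemma}
\label{lem:main}
Suppose that $\E_x(I-W_x)\succeq\gamma I$ with $\gamma>0$, and let $\Lambda=2dp\,(2d^2)^{d/2}$. For every $0\le k\le d$ and every node $v$ of height $d+k$, with $K=s^k$,
\[
\|W_v\|\le1-\Lambda^{-2}\Bigl(1+\frac1{K\sqrt\gamma}\Bigr)^{-2}.
\]
\end{lemma}

Lemma~\ref{lem:tree}, applied inside the blocks, shows that we may take $1/\gamma=n^{o(1)}T$, where $T=\trel(R)$. A node of height $d+k$ costs $n^{1+o(1)}K$ updates. Hence the relaxation time is at most $n^{1+o(1)}(K+T/K)$. The best choice is $K\approx\min\{\sqrt T,n/B\}$, which gives Theorem~\ref{thm:upper}. This choice is made only in the analysis: for every $k$, the scan is a concatenation of words of nodes of height $d+k$.

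\paragraph{Other Update Rules}
The proof of Theorem~\ref{thm:upper} uses only that the $P_i$ are positive contractions on a Hilbert space. It therefore applies on general state spaces and to lazy Metropolis-within-Gibbs updates. It also applies to the Kaczmarz method and to Gauss--Seidel iteration for positive definite systems, whose steps act on the error as orthogonal projections.

\section{Conclusion}

We determined the worst-case relaxation time of the best deterministic scan, for every relaxation time of random scan and every block size up to $n/10$, within a factor $n^{o(1)}$. Determinism costs an additive $n\sqrt T$, and locality costs a factor $B$. Most of the $n^2$ loss of systematic scan is thus caused by repeating one permutation, and it can be avoided.

Two gaps remain. First, the factor $\kappa(n)$ is large at practical sizes, and we do not know whether it can be made polylogarithmic. Second, our bounds match for relaxation times but not for total variation mixing times. For models with $\pi_{\min}\ge2^{-n}$, they place the best worst-case ratio of mixing times between order $n/\log n$ and $n^{3/2+o(1)}$.

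\appendix

\section{Proofs for Section \ref{sec:models}}
\label{app:lower}

For a weight $\nu\ge0$ on $\{0,1\}^n$ and a function $f$ on its support, define
\begin{gather*}
\cE_\nu(f)=\frac1n\sum_{\{x,y\}}\frac{\nu(x)\nu(y)}{\nu(x)+\nu(y)}\,(f(x)-f(y))^2,
\qquad
\Var_\nu(f)=\min_{z\in\mathbb R}\sum_x\nu(x)(f(x)-z)^2,\\
\Ent_\nu(f^2)=\inf_{z>0}\sum_x\nu(x)\Bigl(f(x)^2\log\frac{f(x)^2}z-f(x)^2+z\Bigr).
\end{gather*}
The first sum is over the edges of the cube inside the support. When $\nu$ is a probability distribution, these are the Dirichlet form of random scan, the variance and the entropy. All three scale linearly with $\nu$. Thus, with or without normalization, the spectral gap is $\inf_f\cE_\nu(f)/\Var_\nu(f)$, and the log-Sobolev constant is $\inf_f\cE_\nu(f)/\Ent_\nu(f^2)$.

\begin{proof}[Proof of Lemma~\ref{lem:doors}]
Let $\nu$ be $\mu$ with the forbidden states removed. We extend each function $f$ on the support of $\nu$ to a function $\tilde f$ on the support of $\mu$ such that
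\begin{equation}
\label{eq:extension}
\cE_\mu(\tilde f)\le C_0\,\cE_\nu(f)
\end{equation}
for an absolute constant $C_0$. This suffices. Indeed, the summands that define $\Var$ and $\Ent$ are nonnegative, so $\Var_\nu(f)\le\Var_\mu(\tilde f)$ and $\Ent_\nu(f^2)\le\Ent_\mu(\tilde f^2)$.

\medskip\noindent\textbf{Extension.}
Each level of a door is adjacent to exactly one room. For $x$ in a door, let $x'$ be a uniformly random neighbor of $x$ in that room. For $x$ in a room, let $x'=x$. Put $x^*=x'$ if $x$ is forbidden and $x^*=x$ otherwise, and set $\tilde f(x)=\E f(x^*)$.

Edges with no forbidden endpoint contribute equally to $\cE_\mu(\tilde f)$ and $\cE_\nu(f)$. Consider an edge $e=\{x,y\}$, with $y=x\cup\{j_0\}$, that has a forbidden endpoint in door $r$. By Jensen's inequality,
\[
(\tilde f(x)-\tilde f(y))^2\le\E(f(x^*)-f(y^*))^2.
\]
We join $x^*$ to $y^*$ by a random path that avoids the forbidden states.

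\medskip\noindent\textbf{Paths.}
Two states in the same room can be joined inside that room by flipping each differing coordinate once. To do so, add a missing element whenever the current state is on the lower level, and delete a surplus element whenever it is on the upper level. Call this a \emph{room path}.

Our path goes from $x^*$ to $x'$, then to $y'$, and then to $y^*$. The first and last parts take at most one step each. If $x'$ and $y'$ are in the same room, the middle part is a room path. Otherwise $|x'|=k_r-3$ and $|y'|=k_r$, and we proceed as follows.
\begin{enumerate}
\item Choose $i$ uniformly in $A_r$, and then $j$ uniformly among the coordinates outside $A_r$ with $x'_j\ne x'_i$. If $|x'\cap A_r|$ is odd, flip both $i$ and $j$ along a room path. The state is now on level $k_r-3$ and has even intersection with $A_r$.
\item Three times, add a uniformly random missing element outside $A_r$. This passes through door $r$ on allowed states and ends in room $r$.
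\item Follow a room path to $y'$.
\end{enumerate}

Counting those used for $x'$ and $y'$, we have drawn at most seven random coordinates. All levels lie in $[0.4n,0.6n]$ and $n/11\le|A_r|\le n/10$. So each coordinate, given the earlier ones, is uniform on a set of size at least $n/11$. Draw extra uniform coordinates so that there are exactly seven, $j_1,\ldots,j_7$. Every state on the path agrees with $x$ outside $\{j_0,\ldots,j_7\}$. The path has at most $1+2+3+8+1=15$ steps.

\medskip\noindent\textbf{Congestion.}
Fix an edge $e'$ in the support of $\nu$. If the path uses $e'$, the coordinate flipped by $e'$ occurs in $(j_0,\ldots,j_7)$. There are at most $8n^7$ such tuples. For each of them there are at most $2^8$ possible states $x$, and given $x$ and $j_0$, the tuple has probability at most $(11/n)^7$. Hence
\[
\sum_e\mathbf P(\text{the path of $e$ uses $e'$})\le8\cdot2^8\cdot11^7.
\]
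The edge $e$ and its path lie in six consecutive levels of the corridor. So the coefficient of $e$ in $\cE_\mu$ is at most $2^5$ times the coefficient in $\cE_\nu$ of any edge on its path. Erasing loops from each path and applying Cauchy--Schwarz along it gives \eqref{eq:extension}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:islands}]
In the corridor, consecutive binomial coefficients have ratio between $1/2$ and $2$, so the island weight is a base weight. By Lemma~\ref{lem:doors}, it is enough to show that $\Var_\mu(f)\le O(n+MH)\,\cE_\mu(f)$.

Let $m_k$ and $V_k$ be the mean and variance of $f$ under the uniform distribution on level $k$. Let $e_k$ be the average of $(f(x)-f(y))^2$ over the edges between levels $k$ and $k+1$. There are $(n-k)\binom nk=(k+1)\binom n{k+1}$ such edges, and both $n-k$ and $k+1$ are at least $n/3$. Therefore
\begin{equation}
\label{eq:levels}
\cE_\mu(f)\ge\frac16D,\qquad\text{where }D=\sum_k\min(w_k,w_{k+1})\,e_k.
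\end{equation}
The endpoints of a uniform edge are uniform on their levels, so $(m_k-m_{k+1})^2\le e_k$.

Next we show that $V_k\le2ne_k$. Consider the reversible chain on level $k$ that adds a uniform missing element and then deletes a uniform element. Take two states that differ by exchanging $i$ and $j$, and couple their additions through the transposition $(i\,j)$. With probability $1/(n-k)$ they become equal, and we keep them equal. Otherwise we couple the deletions through the same transposition, and they still differ by at most one exchange. By path coupling, the chain contracts the exchange metric by the factor $1-1/n$. Such a contraction implies a spectral gap of at least $1/n$ \cite[Theorems 13.1 and 14.6]{lpw}. One stationary step crosses two uniform edges, so $V_k\le\frac n2\cdot4e_k$. Taking complements gives $V_{k+1}\le2ne_k$ as well.

The support has $4M+6$ levels. Each has $w_k\ge1$ and is adjacent to a level with the same $w_k$. Thus
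\[
\Var_\mu(f)\le\sum_kw_kV_k+\sum_kw_k(m_k-m_{k_0})^2\le4nD+(4H+4M+2)(4M+5)D.
\]
Since $H\ge M$, the lemma follows from \eqref{eq:levels}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For part (a) we use the island weight. Each island has total weight $2H$, so the corridor has probability $q\le(4M+2)/(4H)\le2M/H$. Let $f$ be $-1$ on the bottom island, $+1$ on the top island, and $0$ in the corridor. Then $f$ has mean zero and $\|f\|\le1$. Run $S$ from $X_0\sim\pi$. Since $\E[f(X_0)f(X_t)]=\ip f{P_{i_1}\cdots P_{i_t}f}$ and all the $P_i$ are contractions,
\begin{equation}
\label{eq:test}
\E[f(X_0)f(X_t)]>\tfrac12\quad\Longrightarrow\quad\trel(S)>t.
\end{equation}
We choose the model according to which of $n\sqrt T$ and $BT$ is larger.

\medskip\noindent\textbf{Closing Doors.}
Suppose $n\sqrt T>BT$, so that $T<n^2$. Take $M=\lfloor\sqrt T/25\rfloor\ge1$ and $H=20M$. Let $A_r$ be any set of size $\ell$ containing $i_{(r-1)\ell+1},\ldots,i_{r\ell}$. Lemma~\ref{lem:islands} gives $\trel(R)=O(T)$, and $q\le1/10$.

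By \eqref{eq:blocked} and induction on $r$, a chain that starts at level at most $k_0$ stays at level at most $k_r-2$ through time $r\ell$. In particular, it cannot get from the bottom island to the top island by time $t=M\ell$. By stationarity,
\begin{align*}
\mathbf P(X_0\in\text{top},\,X_t\in\text{bottom})
&\le\mathbf P(X_0\notin\text{bottom},\,X_t\in\text{bottom})\\
&=\mathbf P(X_0\in\text{bottom},\,X_t\notin\text{bottom})\le q.
\end{align*}
So $f(X_0)f(X_t)$ equals $-1$ with probability at most $q$, and equals $0$ with probability at most $2q$. Its mean is at least $1-4q>1/2$. By \eqref{eq:test}, $\trel(S)>M\ell\ge n\sqrt T/550$.

\medskip\noindent\textbf{Short Corridor.}
Suppose $BT\ge n\sqrt T$. Group the blocks $\lfloor\ell/B\rfloor$ at a time. Every group has at most $\ell$ variables, and all but the last have at least $\ell/2$. There are therefore at most $\lceil2n/\ell\rceil\le21$ groups. Take $M=21$ and $H=50MT$, and choose the $A_r$ so that each group lies in one of them. Lemma~\ref{lem:islands} gives $\trel(R)=O(T)$, and $q\le1/(25T)$.

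Let $t=BT$. Inspect the chain at time $0$, at time $t$, and at the end of each run in between. There are at most $T+2$ inspections. Between consecutive inspections, all updates lie in a single $A_r$, so by \eqref{eq:blocked} the chain cannot pass from one island to the other. Hence $f(X_0)f(X_t)=1$ unless some inspection finds the chain in the corridor. Its mean is at least $1-2(T+2)q>1/2$. By \eqref{eq:test}, $\trel(S)>BT$. This proves (a).

\medskip\noindent\textbf{Uniform Doors.}
For part (b), take $\mu\equiv1$ and $M=\lfloor n/50\rfloor$, and choose the $A_r$ as for closing doors. A chain started at level $k_0$ stays below level $k_M<n/2$ through time $M\ell$. No state with $|x|\ge n/2$ is forbidden, so these states have probability at least $1/2$. Hence $\tmix(S,1/4)>M\ell=\Omega(n^2)$.

Random scan for the uniform distribution on the cube has log-Sobolev constant $1/(2n)$ \cite{dsc96}. By Lemma~\ref{lem:doors}, the constant for $\pi$ is $\alpha=\Omega(1/n)$. Let $h$ be a probability density with respect to $\pi$. Apply the standard inequality $\Ent(h)\ge\Var(\sqrt h)$ to each one-variable conditional distribution. This gives
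\[
\Ent_\pi(h)-\Ent_\pi(P_ih)\ge\ip{\sqrt h}{(I-P_i)\sqrt h}.
\]
Averaging over $i$ and using the convexity of entropy,
\[
\Ent_\pi(Rh)\le\Ent_\pi(h)-\cE_\pi(\sqrt h)\le(1-\alpha)\Ent_\pi(h).
\]
The initial entropy is at most $n\log2$, so Pinsker's inequality gives $\tmix(R,1/4)=O(n\log n)$.
\end{proof}

\section{Proofs for Section \ref{sec:bounds}}
\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
If the operators of the children are positive contractions, then \eqref{eq:pal} says that $W_v=V^*V$ for the contraction $V=W_{c_m}\cdots W_{c_1}$. By induction, every $W_v$ is a positive contraction.

Define the vectors from the root downward. Given $f_v$, put $f_{c_1}=f_v$ and $f_{c_{u+1}}=W_{c_u}f_{c_u}$ for $u<m$. Telescoping and using $W_c^2\preceq W_c$,
\[
\eta_v=\|f_v\|^2-\|Vf_v\|^2=\sum_{u=1}^m\ip{f_{c_u}}{(I-W_{c_u}^2)f_{c_u}}\ge\sum_{u=1}^m\eta_{c_u}.
\]
Since $(I-W_c)^2\preceq I-W_c$, we also have $\|f_{c_{u+1}}-f_{c_u}\|^2\le\eta_{c_u}$. By Cauchy--Schwarz, each child $c$ satisfies $\|f_c-f_v\|^2\le b\sum_u\eta_{c_u}\le b\,\eta_v$.
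\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Work in the complexified Hilbert space, and put $\widehat G_\theta(\xi)=\E_x\,\zeta^{-\xi\cdot x}G_\theta(x)$, where $\zeta$ is a primitive $p$th root of unity. For each $u\le j$, the function $G_\theta$ is invariant under translation by $\phi(\theta_u)$. Thus $\widehat G_\theta(\xi)=0$ unless $\xi\cdot\phi(\theta_u)=0$ for all $u\le j$.

Fix $\xi\ne0$. Then $a\mapsto\xi\cdot\phi(a)$ is a nonzero polynomial of degree less than $d$, so it has fewer than $d$ roots. Below our node, $\theta_1,\ldots,\theta_k$ are independent and uniform on sets of size $s$. Hence $\widehat G_\theta(\xi)\ne0$ for at most a fraction $\rho=(d/s)^{\min(j,k)}$ of the values of $\theta$. By Cauchy--Schwarz,
\[
\|\E_\theta\widehat G_\theta(\xi)\|^2\le\rho\;\E_\theta\|\widehat G_\theta(\xi)\|^2.
\]
Sum over $\xi\ne0$ and apply Parseval's identity.
\end{proof}

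\begin{proof}[Proof of Lemma~\ref{lem:main}]
Each $W_x$ is a positive contraction: it is either the identity or the root operator of a block tree. Fix $f$, apply Lemma~\ref{lem:tree} to the subtree rooted at $v$, and write $\eta=\ip f{(I-W_v)f}$. For each node $c\ne v$ of this subtree, let $\delta_c=f_c-f_{\mathrm{parent}(c)}$. The numbers $\eta_c$ at any one height sum to at most $\eta$. Each node has at most $p$ children, so
\begin{equation}
\label{eq:increments}
\|\delta_c\|^2\le p\eta
\qquad\text{and}\qquad
\sum_{c\text{ of height }j}\|\delta_c\|^2\le p^2\eta.
\end{equation}
Let $c_0(\theta,x)$ be the leaf below $\theta$ with label $x$, and let $c_j(\theta,x)$ be its ancestor of height $j$. Define
\[
F(x)=\E_\theta f_{c_0(\theta,x)}=f+\sum_{j=0}^{d+k-1}G^{(j)}(x),
\qquad
G^{(j)}(x)=\E_\theta\,\delta_{c_j(\theta,x)},
\qquad
\bar F=\E_xF(x).
\]

\medskip\noindent\textbf{$\bar F$ is close to $f$.}
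The first bound in \eqref{eq:increments} gives
\begin{equation}
\label{eq:close}
\|f-\bar F\|\le2d\sqrt{p\eta}\le\Lambda\sqrt\eta.
\end{equation}

\medskip\noindent\textbf{$F$ is nearly constant.}
For $j\ge d$, the node $c_j(\theta,x)$ does not depend on $x$, so $G^{(j)}$ is constant. For $j<d$, the function $x\mapsto\delta_{c_j(\theta,x)}$ is constant on the cosets of $U_j(\theta)$. Each node of height $j$ lies above $p^j$ of the $KN$ leaves. By Lemma~\ref{lem:average} and \eqref{eq:increments},
\[
\E_x\|G^{(j)}(x)-\bar G^{(j)}\|^2\le(d/s)^{\min(j,k)}\,p^j\,\frac{p^2\eta}{KN}.
\]
Since $p/(2d)\le s\le p$, we have
\[
(d/s)^{\min(j,k)}p^j\le(2d^2)^d\,p^{\,j-\min(j,k)}\le(2d^2)^d\,p^{d-k}\le(2d^2)^d\,\frac NK.
\]
The triangle inequality over the $d$ heights $j<d$ now gives
\begin{equation}
\label{eq:constant}
\bigl(\E_x\|F(x)-\bar F\|^2\bigr)^{1/2}\le dp\,(2d^2)^{d/2}\,\frac{\sqrt\eta}K=\frac{\Lambda\sqrt\eta}{2K}.
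\end{equation}

\medskip\noindent\textbf{$\bar F$ is small.}
Let $|h|_x=\ip h{(I-W_x)h}^{1/2}$. This is a seminorm with $|h|_x\le\|h\|$. By convexity, and because $K\le N$,
\[
\E_x|F(x)|_x^2\le\E_{\theta,x}\,\eta_{c_0(\theta,x)}\le\frac\eta{KN}\le\frac\eta{K^2}.
\]
Combining the hypothesis of the lemma with \eqref{eq:constant},
\[
\sqrt\gamma\,\|\bar F\|\le\bigl(\E_x|\bar F|_x^2\bigr)^{1/2}
\le\bigl(\E_x|F(x)|_x^2\bigr)^{1/2}+\bigl(\E_x\|F(x)-\bar F\|^2\bigr)^{1/2}
\le\frac{\Lambda\sqrt\eta}K.
\]
Together with \eqref{eq:close}, this shows that for every $f$,
\[
\|f\|^2\le\Lambda^2\Bigl(1+\frac1{K\sqrt\gamma}\Bigr)^2\ip f{(I-W_v)f}.
\]
Since $W_v\succeq0$, the bound on $\|W_v\|$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The scan is a concatenation of block words, so it is $B$-local. Let $T=\trel(R)$, which we may assume is finite. By Bertrand's postulate, $p\le4d\lceil n/B\rceil^{1/d}$, and therefore
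\begin{equation}
\label{eq:padding}
n\le BN\le2(4d)^dn.
\end{equation}

\medskip\noindent\textbf{From variables to blocks.}
Let $i$ be a variable in block $x$. Apply Lemma~\ref{lem:tree} to the tree of this block, with $\eta=\ip f{(I-W_x)f}$, and let $c$ be a leaf labeled $i$. Then
\[
\ip f{(I-P_i)f}^{1/2}\le\sqrt{\eta_c}+\|f-f_c\|\le\sqrt\eta+d\sqrt{g\eta}\le2d\sqrt{g\eta}.
\]
So $I-P_i\preceq4d^2g\,(I-W_x)$. Each block has at most $B$ variables, and $\sum_i(I-P_i)\succeq(n/T)I$. Hence the hypothesis of Lemma~\ref{lem:main} holds with
\[
\gamma=\frac n{4d^2g\,BN\,T}.
\]
By \eqref{eq:padding}, $1\le1/\gamma\le8d^2g\,(4d)^d\,T$.

\medskip\noindent\textbf{Counting updates.}
Fix $0\le k\le d$ and put $K=s^k$. The scan is a concatenation of words of nodes of height $d+k$. Each has length at most $2^{d+k}KN\cdot2^dB\le8^dKNB$. By Lemma~\ref{lem:main}, a product of
\[
J=\Bigl\lceil\Lambda^2\Bigl(1+\frac1{K\sqrt\gamma}\Bigr)^2\Bigr\rceil
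\]
of their operators has norm at most $1/e$. Any $(J+1)\,8^dKNB$ consecutive updates contain $J$ complete such words, and the remaining updates are contractions. Since $J+1\le6\Lambda^2\bigl(1+1/(K^2\gamma)\bigr)$,
\[
\trel(S_B)\le6\cdot8^d\Lambda^2\,BN\Bigl(K+\frac1{K\gamma}\Bigr).
\]

\medskip\noindent\textbf{Choosing $k$.}
Take the largest $k\le d$ with $s^k\le\gamma^{-1/2}$. If $k<d$, then $1/(K\gamma)\le s\gamma^{-1/2}$. If $k=d$, then $N/K=(p/s)^d\le(2d)^d$. In both cases,
\[
\trel(S_B)\le6\cdot8^d\Lambda^2\Bigl((1+p)\frac{BN}{\sqrt\gamma}+(2d)^d\frac B\gamma\Bigr)
\le(2d)^{O(d)}\,n^{O(1/d)}\bigl(n\sqrt T+BT\bigr).
\]
By the choice of $d$, both $d\log(2d)$ and $(\log n)/d$ are $O(\sqrt{\log n\log\log n})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
The lower bound is Theorem~\ref{thm:lower}(a) with $T=n$. The upper bound follows from Theorem~\ref{thm:upper}, because $\trel(R)\ge n$ implies $n\sqrt{\trel(R)}\le\sqrt n\,\trel(R)$.

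For the mixing time, the density of a point mass is within $\pi_{\min}^{-1/2}$ of the constant $1$ in $L^2(\pi)$. Every $\trel(S_B)$ updates at least halve this distance, which bounds the total variation distance. Hence
\[
\tmix(S_B,\epsilon)\le\trel(S_B)\,\Bigl\lceil\log_2\frac1{\epsilon\pi_{\min}}\Bigr\rceil.
\]
Finally, $R$ is reversible, so $\tmix(R,1/4)\ge(\trel(R)-1)\log2$ \cite[Theorem 12.4]{lpw}.
\end{proof}

\end{document}
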